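# Weak Embedding Steers Are Prior Shifts for Bayesian Sliding-Window Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

LM-Steer controls a frozen language model (LM) by multiplying its output word embeddings by $I+\epsilon W$. The theorem that motivates it relates such steers to changes in the distribution of latent styles, but it omits the softmax and imposes algebraic conditions on a hidden Markov model. We prove a relation of this kind for softmax LMs, without assuming that any style difference is linear in the embeddings. We assume instead that sentences are i.i.d. given the style, and that the LM is Bayes-optimal with a sliding window of $n$ sentences. Consider a window at a random position among $N\gg n^2\log n$ generated sentences. For every prior, every prompt and every bounded steer with $|\epsilon|\ll(n\log n)^{-1/2}$, this window is close in total variation to unsteered corpus text under another prior. For smooth identifiable style families and $\epsilon$ of order $1/n$, we identify that prior. On a one-dimensional spectrum of styles it is an exponential tilt with natural parameter $W$, so continuous and compositional control hold exactly in the limit. Conversely, under a rank condition, any positive smooth prior is produced by a steer if the context vectors admit a linear probe for an explicit function of the style.

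## 1 Introduction

An LM predicts a token $v$ from a context vector $\mathbf c\in\mathbb R^d$ and **output word embeddings** $\mathbf e_v\in\mathbb R^d$. The LM-Steer method of Han et al. (2024) freezes both and samples with probabilities proportional to

$$\exp\big(\mathbf c^\top(I+\epsilon W)\mathbf e_v\big).\tag{1}$$

In their experiments, one matrix $W$ changes toxicity or sentiment, the scalar $\epsilon$ adjusts the effect, and matrices can be added.

Their explanation is that a steer amounts to a new initial distribution for a hidden Markov model (HMM). They construct a steer for a given change of initial distribution, assuming a linear readout, orthogonal state features and vanishing third moments. This leaves open what a steer does to a frozen softmax model. A change of logits has no evident reason to produce a mixture of real styles. It also seems unable to control anything beyond wording, which Han et al. list as a limitation.

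We study a mechanism that needs no linear representation of style. An LM infers the style from its window, and during generation the window holds its own output. A weak steer plants a little evidence in each sentence. The LM responds by adjusting *all* features of the style, and the adjusted text becomes evidence in turn. Over a long generation these adjustments accumulate, while the direct distortion remains undetectable within a window.

We prove this for Bayes-optimal sliding-window LMs on corpora whose sentences are i.i.d. given the style. First, a non-asymptotic bound shows that in long generations **every weak steer is a prior shift**. For smooth identifiable style families, we then **identify the new prior** and show that a steer of size $1/n$ can change it by a constant amount. In that setting we obtain formulas for **continuous** and **compositional** control, an example in which a one-token bias controls **agreement**, and a converse that turns suitable **linear probes into steers**.

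## 2 Related Work

**Theory of Steering** The closest result is Theorem 1 of Han et al. (2024). It is exact under its assumptions, whereas ours is asymptotic under different ones. Bigelow et al. (2025) model activation steering as a shift of concept priors. They derive this from the linear representation hypothesis and support it experimentally. We do not assume that hypothesis for our main theorems. Taimeskhanov et al. (2026) analyze steering strength for the next token. Taimeskhanov and Garreau (2026) approximate the token frequencies of a steered one-layer transformer with unbounded context by an ordinary differential equation. Our conclusions concern the full law of a window. Mishra et al. (2026) show that steered activations are generally not produced by any prompt, which is compatible with a statement about text distributions.

**Bayesian Models That Read Their Own Output** We use the Bayesian account of in-context learning (Xie et al., 2022). Chains of posterior-sampling learners converge to their prior (Griffiths and Kalish, 2007), and departures from posterior sampling can amplify weak biases (Kirby et al., 2007). With Dirichlet priors, iterated learning is a Wright–Fisher model (Reali and Griffiths, 2010). There, selection of order $1/n$ tilts the equilibrium exponentially (Wright, 1931), and this classical formula is the prototype of our Proposition 1. Gnedin (2026) obtains a diffusion limit for a one-dimensional up–down chain driven by a predictive rule. Our chain evicts its oldest sentence, so its counts are not Markov. It also has a non-conjugate prior and a perturbation that need not be a gradient.

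**Proof Techniques** Our first bound resembles a finite de Finetti theorem (Diaconis and Freedman, 1980), but steered text need not be exchangeable. We borrow the use of entropy production from Guo et al. (1988), the pairing of forward and backward increments from Lyons and Zheng (1988), perturbed test functions from Kushner (1984), and barycentric spanners from Awerbuch and Kleinberg (2008).

## 3 Prior Shifts: What a Weak Steer Does to a Frozen Model

A *sentence* is a string $\sigma\in\Sigma=\mathcal V^\ell$ over a finite vocabulary $\mathcal V$. A *style* $\theta\in\Theta$ specifies a strictly positive distribution $P_\theta$ on $\Sigma$, with arbitrary dependence among the tokens. The corpus draws $\theta$ from a prior $\pi$ and then draws sentences independently from $P_\theta$. Under any prior $\alpha$, a *window* $B=(B_1,\dots,B_n)\in\Sigma^n$ has law

$$P^\alpha(B)=\int\prod_{i=1}^nP_\theta(B_i)\,\alpha(d\theta).$$

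We call $P^\alpha$ a *prior shift* of the corpus.

The frozen LM sees the last $n$ sentences and the prefix of the current one. It minimizes the pre-training loss, so its law for the next sentence is

$$p(\sigma\mid B)=\int P_\theta(\sigma)\,\pi(d\theta\mid B),$$

where $\pi(\cdot\mid B)$ is the posterior. Applying (1) at every token gives the steered law $q(\sigma\mid B)$. Generation starts from an arbitrary window, the prompt. Each step appends a sentence drawn from $q$ and evicts the oldest one.

One case can be solved exactly by a standard Gibbs-sampler computation. Let $\ell=1$ and $q(v\mid B)\propto p(v\mid B)e^{f(v)/n}$. Tilt the corpus law of $n+1$ tokens by $\exp(\sum_i f(v_i)/n)$. The result is exchangeable and has $q$ as its last conditional, so its $n$-token marginal is stationary. This marginal mixes slightly tilted styles with weights proportional to

$$\pi(d\theta)\,\big(\mathbb E_{P_\theta}e^{f/n}\big)^{n+1}.$$

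As $n\to\infty$, the tilt of each style disappears, while the prior gains the factor $\exp(\mathbb E_{P_\theta}f)$.

A general steer depends on the context and is normalized at every token, which destroys exchangeability. The phenomenon nevertheless persists. The formal statements are Theorems 2 and 3 in Appendix A.

**Theorem 1 (Informal).** *In the setting above, with bounded context vectors, generate $N\gg n^2\log n$ sentences from any prompt. Select a window at a uniformly random position, and let $n\to\infty$.*

1. *For every prior, every $W$ and $|\epsilon|\ll(n\log n)^{-1/2}$, the window is within $o(1)$ in total variation of a prior shift.*
2. *Suppose also that the style family is smooth and identifiable, the prior has a positive smooth density, and the context vectors have smooth limits on windows typical of a style. If $n\epsilon\to\lambda$, the new prior can be taken to be the distribution $\pi_{\lambda W}$ described below.*

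Let $\theta\in\mathbb R^m$. For a sentence prefix $x$, let $\mathbf c_\theta(x)$ be the context vector when the window is typical of $\theta$. Let $\bar{\mathbf e}_\theta(x)=\sum_vP_\theta(v\mid x)\mathbf e_v$, and write $\nabla\bar{\mathbf e}_\theta(x)$ for its $m\times d$ derivative in $\theta$. The *force* of a steer is

$$G_W(\theta)=\sum_{i=1}^{\ell}\mathbb E_{\sigma\sim P_\theta}\Big[\nabla\bar{\mathbf e}_\theta(\sigma_{<i})\,W^\top\mathbf c_\theta(\sigma_{<i})\Big]\in\mathbb R^m.\tag{2}$$

It is the covariance between the steer's effect on a sentence and the score of the style. With $F$ the Fisher information matrix, the density $\rho=d\pi_W/d\pi$ is the weak solution of

$$\operatorname{div}\!\big(\pi F^{-1}(\nabla\rho-\rho\,G_W)\big)=0\tag{3}$$

with no flux through the boundary. A steer therefore need only correlate with a style difference. It need not reproduce that difference.

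## 4 Steering Long Generations

Sections 4 and 5 use Assumptions 1 and 2 of Appendix A. The propositions are proved in Appendix D. Limits in $\lambda$ are taken after $n\to\infty$.

### 4.1 Continuous and Compositional Control

**Proposition 1.** *If $G_W=\nabla U_W$ for some function $U_W$, then $\pi_W\propto\pi e^{U_W}$. This always applies when $m=1$, and then*

$$\pi_{\lambda W}\propto\pi^{1-\lambda}\pi_W^{\lambda},\qquad \pi_{W_1+W_2}\propto\frac{\pi_{W_1}\pi_{W_2}}{\pi}.$$

*For every $m$,*

$$\|\pi_{W_1+W_2}-\pi_{W_1}-\pi_{W_2}+\pi\|_1\le C(\|W_1\|+\|W_2\|)^2.$$

On a spectrum of styles, the log-odds between two styles are thus affine in the steering value, under extrapolation as well as interpolation. Adding steers gives a product of experts over styles. If $U_W$ has a unique maximizer, then $\pi_{\lambda W}$ concentrates there as $\lambda\to\infty$.

### 4.2 Controlling More Than Wording

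Take $\mathcal V=\{0,1\}$, $\ell=3$ and $\theta\in[-0.4,0.4]$. The first token is $1$ with probability $\frac12+\theta$. The second is an independent fair coin. The third *agrees* with the second with probability $\frac12+\theta$. Use $\mathbf e_0=(0,0)$, $\mathbf e_1=(0,1)$ and $\mathbf c=(1,\text{log-odds of token }1)$.

At $\theta=0$, all prefixes have the same context vector. Any steer of those vectors produces i.i.d. tokens, so it cannot produce another style. The style difference is not a linear transformation of the embeddings.

Now choose $W$ with $\mathbf c^\top W\mathbf e_1=1$, which only raises the logit of token $1$. The three positions contribute $1$, $0$ and $0$ to (2). Hence $\pi_{\lambda W}\propto\pi e^{\lambda\theta}$. As $\lambda$ varies, the long-run agreement rate takes every value in $(0.1,0.9)$, while the second token remains a fair coin.

### 4.3 Efficiency

The scales in Theorem 1 are sharp up to logarithms.

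- If $n\epsilon\to0$, part 2 gives $\pi_0=\pi$. Thus $1/n$ is the smallest strength that can change the prior.
- If $\epsilon=O(1/n)$, steering costs $O(n^{-2})$ in KL divergence per sentence, by (7) below. A generation of $o(n^2)$ sentences is then indistinguishable from an unsteered one.
- Part 1 can fail when $\epsilon\sqrt n\to\infty$. If the only style is a fair coin, one window detects a logit bias of that size.

## 5 Linear Probes Connect Prior Shifts with Steers

### 5.1 From a Target Prior to a Steer

Define the $m\times d$ matrix

$$J(\theta)=\sum_{i=1}^\ell\mathbb E_{\sigma\sim P_\theta}\nabla\bar{\mathbf e}_\theta(\sigma_{<i}).$$

It has rank $m$ when every direction of style change has some average effect on the predicted embedding.

**Proposition 2.** *Let $\pi'$ be a positive smooth density. Let $\mathbf w:\Theta\to\mathbb R^d$ satisfy $J\mathbf w=\nabla\log(\pi'/\pi)$; such a function exists if $J$ has rank $m$ everywhere. Suppose that $W^\top$ is a linear probe for $\mathbf w$ with error $\eta$, meaning that*

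$$\sum_{i=1}^\ell\mathbb E_{\sigma\sim P_\theta}\big|W^\top\mathbf c_\theta(\sigma_{<i})-\mathbf w(\theta)\big|\le\eta\quad\text{for all }\theta.$$

*Then $\|\pi_W-\pi'\|_1\le C\eta$, where $C$ depends only on the corpus, the embeddings and $\pi'$.*

The probe reads a function of the style alone. It does not have to predict how the style affects any particular prefix.

For example, let $m=1$. Suppose that $\mathbf a_0^\top\mathbf c_\theta(x)=1$ and $\mathbf a_1^\top\mathbf c_\theta(x)=\theta$, and that $J(\theta)\mathbf u>0$ for a fixed vector $\mathbf u$. The rank-one steer $W=(\theta_*\mathbf a_0-\mathbf a_1)\mathbf u^\top$ has force $(\theta_*-\theta)J(\theta)\mathbf u$. By Proposition 1, $\pi_{\lambda W}$ concentrates at the arbitrary target $\theta_*$ as $\lambda\to\infty$.

### 5.2 Comparison with a Soft Word Blacklist

A soft blacklist adds a fixed vector to $\mathbf c$. If $\mathbf a_0^\top\mathbf c\equiv1$, it is a steer of the form $\mathbf a_0\mathbf u^\top$.

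**Proposition 3.** *Let $\ell=1$ and $\mathbf a_0^\top\mathbf c\equiv1$. For any $m$ and any $\theta_*$, the steer $W=\mathbf a_0\mathbf c_{\theta_*}^\top-I$ gives*

$$\pi_{\lambda W}(\theta)\propto\pi(\theta)\exp\big(-\lambda\,\mathrm{KL}(P_\theta\|P_{\theta_*})\big),$$

*which concentrates at $\theta_*$ as $\lambda\to\infty$. If $P_\theta$ is affine in $\theta$, no sequence of blacklists $W_k$ makes $\pi_{W_k}$ concentrate at an interior style.*

### 5.3 Transfer Between Models

Equation (3) involves the model only through $G_W$. Two LMs of the same corpus have the same limiting window law whenever their steers have the same force. Their widths may differ, and their embeddings need not be linearly related.

## 6 Conclusions

For Bayes-optimal sliding-window LMs with conditionally i.i.d. sentences, a weak steer acts on long generations as a change of prior. For smooth identifiable styles and steers of size $1/n$, one covariance determines the new prior. The model's own inference supplies the remaining features of the style, including those that the steer cannot express directly.

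## Limitations

The results concern generations much longer than the window. They do not explain experiments with strong steers and short continuations, and we report no experiments. Real sentences are not conditionally independent, and real LMs are not Bayes-optimal. Theorem 2 tolerates sentence log-probability errors of size $o((n\log n)^{-1/2})$, but errors of order $1/n$ could alter the prior in Theorem 3. That theorem gives no rate and concerns a random position or the stationary law. We do not identify the prior when $n|\epsilon|\to\infty$.

## A Formal Statement of Theorem 1

Throughout, $\Theta$ is a compact metric space, and $\theta\mapsto P_\theta$ is continuous with positive values. The total variation norm is $\|\cdot\|_1$.

Let $B^t$ be the window after $t$ steps, $\mu_t$ its law, and $\sigma_{t+1}$ the next sentence. Put $\bar\mu_N=\frac1N\sum_{t<N}\mu_t$. We attach a posterior draw to the window by setting

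$$M_t(d\theta,B)=\mu_t(B)\,\pi(d\theta\mid B).$$

Let $\alpha_t$ be the $\theta$-marginal of $M_t$. Let $\hat P^\alpha$ be the joint law of $\theta\sim\alpha$ and $B\sim P_\theta^{\otimes n}$. Finally, define

$$R=\max_{\theta,\sigma}|\log P_\theta(\sigma)|,\qquad r=\dim\operatorname{span}\{\log P_\theta:\theta\in\Theta\},\qquad L=1+r\log(1+n^2rR).$$

The rank $r$ is at most $|\Sigma|$ and at most the number of styles.

**Theorem 2.** *Let $\pi$ be any prior, and let $q$ be any kernel with $|\log(q/p)|\le\delta$. Let $\mu_0$ be arbitrary, and put $I_0=\mathrm{KL}(\mu_0\|P^\pi)\le nR$. There is an absolute constant $C$ such that, for all $n,N\ge1$,*

$$\frac1N\sum_{t<N}\|M_t-\hat P^{\alpha_t}\|_1\le C\sqrt{nL\Big(\delta^2+\frac{1+I_0}{N}\Big)}.\tag{4}$$

*In particular, $\|\bar\mu_N-P^{\bar\alpha}\|_1$ obeys the same bound, where $\bar\alpha=\frac1N\sum_{t<N}\alpha_t$.*

For the steer (1), we may take $\delta=2\ell|\epsilon|\sup|\mathbf c^\top W\mathbf e_v|$. Identifying the prior requires two more assumptions.

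**Assumption 1.** $\Theta\subset\mathbb R^m$ is compact and convex, with nonempty interior and smooth boundary. The map $\theta\mapsto P_\theta$ is smooth and injective. With $s_\theta=\nabla\log P_\theta$, the matrix $F(\theta)=\mathbb E_{P_\theta}s_\theta s_\theta^\top$ is positive definite on $\Theta$. The prior has a positive smooth density on $\Theta$, also written $\pi$.

**Assumption 2.** The embeddings do not depend on $n$, and the context vectors $\mathbf c_n(B,x)$ are uniformly bounded. There are smooth maps $\theta\mapsto\mathbf c_\theta(x)$ such that $\mathbf c_n(B^{(n)},x)\to\mathbf c_\theta(x)$ whenever the empirical distribution of $B^{(n)}\in\Sigma^n$ tends to $P_\theta$.

Call a smooth function $\phi$ *admissible* if $F^{-1}\nabla\phi$ is tangent to $\partial\Theta$. Define

$$\mathcal A_G\phi=\pi^{-1}\operatorname{div}(\pi F^{-1}\nabla\phi)+G^\top F^{-1}\nabla\phi.$$

The precise meaning of (3) is

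$$\int\mathcal A_{G_W}\phi\;d\pi_W=0\quad\text{for all admissible }\phi.\tag{5}$$

**Theorem 3.** *Under Assumptions 1 and 2, for every $W$ exactly one probability measure $\pi_W$ satisfies (5). If $n\epsilon_n\to\lambda\in\mathbb R$ and $N_n/(n^2\log n)\to\infty$, then*

$$\sup_{\mu_0}\big\|\bar\mu_{N_n}-P^{\pi_{\lambda W}}\big\|_1\longrightarrow0.\tag{6}$$

*In particular, the stationary law of the steered LM is within $o(1)$ of $P^{\pi_{\lambda W}}$.*

## B Proof of Theorem 2

We may assume that $n\delta^2\le1$ and $N\ge n$, since otherwise (4) is trivial. If $\nu_u\propto\nu e^{ug}$ and $|g|\le\delta$, then

$$\mathrm{KL}(\nu_1\|\nu)=\int_0^1u\operatorname{Var}_{\nu_u}(g)\,du\le\delta^2/2.\tag{7}$$

This applies to $\mathrm{KL}(q\|p)$ at every window. We measure how much one sentence moves the posterior by

$$\tau(B,\sigma)=\|\pi(\cdot\mid B,\sigma)-\pi(\cdot\mid B)\|_1,\qquad\gamma(B)^2=\sum_\sigma p(\sigma\mid B)\,\tau(B,\sigma)^2,$$

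and put $\Gamma_t=\mathbb E\gamma(B^t)^2$.

The first lemma shows that no prompt can keep the posterior sensitive for long, even though old evidence is continually removed.

**Lemma 1.** *For every $t$, $\sum_{j=t}^{t+n-1}\Gamma_j\le CL$.*

*Proof.* Let

$$\kappa(B,\sigma)=\log\frac{p(\sigma\mid B,\sigma)}{p(\sigma\mid B)},$$

where the numerator is the Bayes prediction from $n+1$ sentences. This is the order-2 Rényi divergence of $\pi(\cdot\mid B,\sigma)$ from $\pi(\cdot\mid B)$. It dominates the KL divergence, so Pinsker's inequality gives $\tau^2\le2\kappa$. Since $p\le e^\delta q$,

$$\Gamma_j\le2e\,\mathbb E\kappa(B^j,\sigma_{j+1}).$$

Choose $r$ styles whose vectors $\log P_{\theta_i}$ span a parallelepiped of maximal volume. By Cramer's rule, $\log P_\theta(\sigma)=\langle\beta(\theta),y(\sigma)\rangle$, where $|\beta(\theta)|_\infty\le1$ and $y(\sigma)=(\log P_{\theta_i}(\sigma))_i\in[-R,0]^r$.

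Condition on $B^t$. Let $\xi$ be independent and uniform on $[0,1/(nr)]^r$, and put

$$Y_j=\xi+\sum_{i=t+1}^jy(\sigma_i),\qquad t\le j\le t+n.$$

Write $\mathsf h$ for differential entropy and $H$ for Shannon entropy. Given $\sigma_{j+1}$, the vector $Y_{j+1}$ is a translate of $Y_j$. The chain rule therefore gives

$$\mathsf h(Y_{j+1})-\mathsf h(Y_j)=H(\sigma_{j+1}\mid Y_j)-H(\sigma_{j+1}\mid Y_{j+1}).$$

Conditioning on $\xi$ and the whole past shows that $H(\sigma_{j+1}\mid Y_j)\ge-\mathbb E\log q(\sigma_{j+1}\mid B^j)$.

For $j<t+n$, the window $B^j$ consists of a fixed suffix of $B^t$ followed by $\sigma_{t+1},\dots,\sigma_j$. Thus $\pi(\cdot\mid B^j,\sigma_{j+1})$ is a fixed measure reweighted by $\exp\langle\beta(\theta),Y_{j+1}-\xi\rangle$. Omitting $-\xi$ changes each weight by a factor within $e^{\pm1/n}$. It yields a predictive distribution that depends only on $Y_{j+1}$ and is within $e^{\pm2/n}$ of $p(\cdot\mid B^j,\sigma_{j+1})$. Entropy is at most cross-entropy, so

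$$H(\sigma_{j+1}\mid Y_{j+1})\le-\mathbb E\log p(\sigma_{j+1}\mid B^j,\sigma_{j+1})+2/n.$$

Combining these bounds with (7),

$$\mathsf h(Y_{j+1})-\mathsf h(Y_j)\ge\mathbb E\kappa(B^j,\sigma_{j+1})-\delta^2/2-2/n.$$

Sum over $j$. Since $Y_{t+n}$ lies in a cube of side $nR+1/(nr)$, the left side sums to at most $r\log(1+n^2rR)$. Averaging over $B^t$ finishes the proof. ∎

Let $\tilde q_t(\cdot\mid B)$ be the law of the sentence evicted at step $t+1$, given $B^{t+1}=B$. Put

$$D_t=\mathbb E\,\mathrm{KL}\big(\tilde q_t(\cdot\mid B^{t+1})\,\|\,p(\cdot\mid B^{t+1})\big).$$

**Lemma 2.** *For every $T$, $\sum_{t<T}D_t\le I_0+T\delta^2/2$.*

*Proof.* Let $I_t=\mathrm{KL}(\mu_t\|P^\pi)$. Under the corpus law of $n+1$ sentences, either end sentence has conditional law $p$ given the others. Expand the divergence of the law of $(B^t,\sigma_{t+1})$ from the corpus law in both orders. This gives

$$I_t+\mathbb E\,\mathrm{KL}(q\|p)=I_{t+1}+D_t.$$

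Sum over $t$, and use (7) and $I_T\ge0$. ∎

**Lemma 3.** *For any distribution $q'$ on $\Sigma$, with $D=\mathrm{KL}(q'\|p(\cdot\mid B))$,*

$$\Big\|\sum_\sigma q'(\sigma)\pi(\cdot\mid B,\sigma)-\pi(\cdot\mid B)\Big\|_1\le2\gamma(B)\sqrt D+2D.$$

*Proof.* The signed measure equals $\sum_\sigma(q'-p)(\sigma)\,[\pi(\cdot\mid B,\sigma)-\pi(\cdot\mid B)]$. Its norm is at most $\sum_\sigma|q'-p|\,\tau$. Now use

$$|q'-p|\le2\sqrt p\,|\sqrt{q'}-\sqrt p|+(\sqrt{q'}-\sqrt p)^2,$$

Cauchy–Schwarz, $\tau\le2$, and $\sum_\sigma(\sqrt{q'}-\sqrt p)^2\le D$. ∎

We now compare generation with a process whose style never changes. Put $\Lambda=q/p$. Let $Q$ be the kernel on pairs $(\theta,B)$ that keeps $\theta$, draws $\sigma$ with probability proportional to $P_\theta(\sigma)\Lambda(B,\sigma)$, and slides the window.

Draw $\theta$ from the posterior given $(B^t,\sigma_{t+1})$. The joint law is

$$\mu_t(B)\,q(\sigma\mid B)\,\pi(d\theta\mid B,\sigma)=M_t(d\theta,B)\,P_\theta(\sigma)\Lambda(B,\sigma).$$

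Under this law, $(\theta,B^{t+1})$ is obtained from $(\theta,B^t)$ exactly by $Q$. Lemma 3 with $q'=q$ compares the law of $(\theta,B^t)$ with $M_t$. Since the posterior ignores order, Lemma 3 with $q'=\tilde q_t$ compares the law of $(\theta,B^{t+1})$ with $M_{t+1}$. Hence

$$\|M_{t+1}-M_tQ\|_1\le\delta\sqrt{2\Gamma_t}+\delta^2+2\sqrt{D_t\Gamma_{t+1}}+2D_t.$$

For $t\ge n$, set $\eta_t=n\delta^2+\sum_{j=t-n}^{t-1}D_j$. Telescoping, Cauchy–Schwarz and Lemma 1 give

$$\|M_t-M_{t-n}Q^n\|_1\le C\sqrt{L\eta_t}+2\eta_t.$$

After $n$ applications of $Q$, the whole window has been replaced. Given $\theta$ and the starting window, its law has divergence at most $n\delta^2/2$ from $P_\theta^{\otimes n}$, by (7). Thus

$$\|M_{t-n}Q^n-\hat P^{\alpha_{t-n}}\|_1\le\delta\sqrt n.$$

It follows that $\|M_t-\hat P^{\alpha_{t-n}}\|_1\le C\sqrt{L\eta_t}$, the case $\eta_t\ge1$ being trivial. Taking marginals bounds $\|\alpha_t-\alpha_{t-n}\|_1$ by the same quantity. We may therefore replace $\alpha_{t-n}$ by $\alpha_t$ after doubling $C$.

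By Lemma 2, $\sum_{n\le t<N}\eta_t\le\frac32Nn\delta^2+nI_0$. The first $n$ times contribute at most $2n/N\le2\sqrt{n/N}$ to the average. Jensen's inequality now gives (4). ∎

## C Proof of Theorem 3

Absorb $\lambda$ into $W$, so that the matrix in (1) is $I+W_n/n$ with $W_n\to W$. Then $\delta=O(1/n)$ and $L=O(\log n)$. Constants may now depend on the corpus, the model and the steer, but not on $n$ or $\mu_0$.

We use two standard facts about the oblique derivative problem for $\mathcal A_G$ with smooth $G$.

- **(E1)** The image of the admissible functions has codimension at most one in $C^\infty(\Theta)$. This follows from the Fredholm alternative, Hopf's lemma and elliptic regularity (Gilbarg and Trudinger, 2001, §§3.2 and 6.7).
- **(E2)** Admissible functions satisfy $\|\nabla\phi\|_\infty\le C_G\|\mathcal A_G\phi\|_\infty$. This follows from the $W^{2,p}$ estimate modulo constants, with $p>m$ (Agmon et al., 1959).

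If a probability measure satisfies (5), then $1$ is not in the image. By (E1), the image and the constants span $C^\infty(\Theta)$, so the measure is unique. Existence is obtained in C.3.

### C.1 Deterministic Estimates

View $P_\theta$ and the indicator $\mathbf 1_\sigma$ as vectors in $\mathbb R^\Sigma$. For any $\theta$ and $B$, put

$$Z=Z(\theta,B)=1+n^{-1/2}\max_{j\le n}\Big|\sum_{i\le j}(\mathbf 1_{B_i}-P_\theta)\Big|_\infty.$$

Say that a function of $(\theta,B)$ tends to zero *locally* if it does so uniformly on $\{Z\le z_0,\ \theta\in K\}$, for every $z_0$ and every compact $K\subset\operatorname{int}\Theta$.

**Lemma 4.** *Fix $\theta$ and $B$, and let $\theta'\sim\pi(\cdot\mid B)$.*

*(a) For every $k\ge1$, $\mathbb E|\theta'-\theta|^k\le C_kZ^kn^{-k/2}$.*

*(b) $n\operatorname{Cov}(\theta')-F(\theta)^{-1}\to0$ locally.*

*Proof.* The log-likelihood ratio of $\theta'$ to $\theta$ is

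$$-n\,\mathrm{KL}(P_\theta\|P_{\theta'})+\Big\langle\sum_{i\le n}(\mathbf 1_{B_i}-P_\theta),\ \log P_{\theta'}-\log P_\theta\Big\rangle.$$

By Assumption 1, the divergence is comparable to $|\theta'-\theta|^2$. With $z=\sqrt n(\theta'-\theta)$, the display lies between $-C|z|^2-CZ|z|$ and $-c|z|^2+CZ|z|$.

By convexity of $\Theta$, the region $|z|\le1/Z$ contributes at least $cZ^{-m}$ to the normalizing integral in $z$. For a large constant $C_1$, the likelihood ratio is at most $e^{-c|z|^2/2}$ on $|z|\ge C_1Z$. That region contributes at most $C_kZ^{-m}$ to the unnormalized $k$-th moment. This proves (a).

For (b), Taylor expansion turns the display into

$$-\tfrac12z^\top F(\theta)z+z^\top\zeta+O\big(n^{-1/2}(|z|^3+Z|z|^2)\big),\qquad\zeta=n^{-1/2}\sum_is_\theta(B_i)=O(Z).$$

Take any sequence with $Z\le z_0$ and $\theta\in K$, and pass to a subsequence on which $\theta$ and $\zeta$ converge. The domain of $z$ exhausts $\mathbb R^m$, and the upper bound above permits dominated convergence. The moments of $z$ tend to those of a Gaussian with covariance $F^{-1}$. ∎

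We next construct a test function that responds, to leading order, to the arriving sentence but not to the departing one. Given a bounded function $\phi$ and a bounded measurable vector field $b$, put $u(\theta,\sigma)=b(\theta)^\top s_\theta(\sigma)$ and $\omega_i=i/n-1/2$. For $n+1$ sentences, define

$$\Psi(B_0,\dots,B_n)=\int\Big[\frac{\phi(\theta)}2+\frac1n\sum_{i=0}^n\omega_i\,u(\theta,B_i)\Big]\pi(d\theta\mid B_0,\dots,B_n).$$

For a window $B$, let

$$\Psi^+(B)=\sum_\sigma p(\sigma\mid B)\Psi(B,\sigma),\qquad\Psi^-(B)=\sum_\sigma p(\sigma\mid B)\Psi(\sigma,B).$$

Scores have mean zero, so $\Psi^\pm(B)=\int(\phi/2+S^\pm)\,d\pi(\cdot\mid B)$, where

$$S^+(\theta)=\frac1n\sum_{i=1}^n\omega_{i-1}u(\theta,B_i),\qquad S^-(\theta)=\frac1n\sum_{i=1}^n\omega_iu(\theta,B_i).$$

In particular,

$$\Psi^-(B)-\Psi^+(B)=n^{-2}\int b^\top\nabla\log P_\theta^{\otimes n}(B)\;\pi(d\theta\mid B).\tag{8}$$

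Put $\Delta^+(B,\sigma)=\Psi(B,\sigma)-\Psi^+(B)$ and $\Delta^-(B,\sigma)=\Psi(\sigma,B)-\Psi^-(B)$.

**Lemma 5.** *(a) If $\phi=0$ and $|b|\le1$, then $|\Delta^\pm|\le CZ^2/n$ for every $\theta$, with $C$ independent of $b$.*

*(b) If $\phi$ is smooth and $b=F^{-1}\nabla\phi$, then $|\Delta^\pm|\le C_\phi Z^2/n$. Moreover, $n\Delta^+-u(\theta,\sigma)\to0$ and $n\Delta^-\to0$ locally.*

*Proof.* Bayes' rule gives

$$\Delta^\pm=\frac{\operatorname{Cov}\big(\phi(\theta')/2+S^\pm(\theta'),\ P_{\theta'}(\sigma)\big)}{p(\sigma\mid B)}\pm\frac1{2n}\int u(\theta',\sigma)\,\pi(d\theta'\mid B,\sigma),$$

with the covariance taken under $\pi(\cdot\mid B)$. Note that $p\ge e^{-R}$.

The weights in $S^\pm$ are bounded and monotone, and they sum to $\mp\frac12$. Summation by parts shows that $\frac1n\sum_i\omega_i\mathbf 1_{B_i}$ and $\frac1n\sum_i\omega_{i-1}\mathbf 1_{B_i}$ are $O(Zn^{-1/2})$. Hence

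$$\|S^\pm\|_\infty\le CZn^{-1/2}\|b\|_\infty.$$

Both bounds on $|\Delta^\pm|$ now follow from Lemma 4(a).

In case (b), the Lipschitz constant of $S^\pm$ is also $O(Zn^{-1/2})$, so its covariance term is $O(Z^3n^{-3/2})$. By Taylor expansion and Lemma 4, locally,

$$\frac{n\operatorname{Cov}(\phi(\theta')/2,P_{\theta'}(\sigma))}{p(\sigma\mid B)}=\tfrac12\nabla\phi^\top F^{-1}s_\theta(\sigma)+o(1)=\tfrac12u(\theta,\sigma)+o(1).$$

Since $\pi(\cdot\mid B,\sigma)\le e^R\pi(\cdot\mid B)$, the remaining integral is locally $u(\theta,\sigma)+o(1)$. The two halves add in $\Delta^+$ and cancel in $\Delta^-$. ∎

Finally, Lemma 4(a) and Assumption 2 show that the softmax at $\mathbf c_\theta(x)$ is $P_\theta(\cdot\mid x)$. Expanding (1), and using compactness for uniformity, we obtain

$$n(q-p)(\sigma\mid B)-P_\theta(\sigma)h_\theta(\sigma)\to0\quad\text{locally},\tag{9}$$

where

$$h_\theta(\sigma)=\sum_{i=1}^\ell\mathbf c_\theta(\sigma_{<i})^\top W\big(\mathbf e_{\sigma_i}-\bar{\mathbf e}_\theta(\sigma_{<i})\big)$$

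and $\sigma_i$ here denotes the $i$-th token of $\sigma$. Under $P_\theta$, both $h_\theta$ and $s_\theta$ are sums of martingale differences over tokens. Cross terms vanish, so $\mathbb E_{P_\theta}[h_\theta s_\theta]=G_W(\theta)$.

### C.2 Restarting from a Mixture

Let $T=\lceil n^2\log n\rceil$. It suffices to prove

$$\sup_\alpha\|\bar\mu_T-P^{\pi_W}\|_1\to0\quad\text{for chains started at }\mu_0=P^\alpha.\tag{10}$$

Indeed, for an arbitrary start, Theorem 2 gives $\frac1N\sum_{t<N}\|\mu_t-P^{\alpha_t}\|_1\to0$ uniformly. Markov kernels contract total variation. Thus (10) puts $\frac1T\sum_{j<T}\mu_{t+j}$ within $\|\mu_t-P^{\alpha_t}\|_1+o(1)$ of $P^{\pi_W}$. The average of these measures over $t<N$ is within $2T/N\to0$ of $\bar\mu_N$, which proves (6).

From now on, let $\mu_0=P^\alpha$, where $\alpha$ may depend arbitrarily on $n$. Put $\bar M=\frac1T\sum_{t<T}M_t$ and $\bar M'=\frac1T\sum_{t<T}M_{t+1}$.

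**Lemma 6.** *We have*

$$\frac1T\sum_{t<T}D_t=O(n^{-2}),\qquad\|\bar M-\hat P^{\bar\alpha}\|_1=O\big(\sqrt{(\log n)/n}\big),$$

*where $\bar\alpha=\frac1T\sum_{t<T}\alpha_t$. Every moment of $Z$ is $O(1)$ under $\bar M$ and under $\bar M'$.*

*Proof.* Integrating over the styles within distance $1/n$ of $\theta$ gives $P^\pi\ge cn^{-m}P_\theta^{\otimes n}$. Hence $\mu_0\le Cn^mP^\pi$ and $I_0=O(\log n)$. Lemma 2 and Theorem 2 give the two displayed bounds.

The unsteered chain has stationary law $P^\pi$. Relative to that stationary chain, the likelihood ratio of the first $T$ steered steps has second moment at most

$$(Cn^m)^2\big(1+(e^\delta-1)^2\big)^T\le n^{C'}.$$

The same bound holds for $\mu_t/P^\pi$ when $t\le T$. This ratio is also the density of $M_t$ relative to $\hat P^\pi$.

Under every $\hat P^{\alpha'}$, Hoeffding's maximal inequality gives $\Pr(Z>1+z)\le2|\Sigma|e^{-2z^2}$. By Cauchy–Schwarz, $M_t(Z>\log n)$ decays faster than any power of $n$, uniformly for $t\le T$. Since $Z\le1+\sqrt n$,

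$$\mathbb E_{\bar M}Z^k\le\mathbb E_{\hat P^{\bar\alpha}}Z^k+(\log n)^k\|\bar M-\hat P^{\bar\alpha}\|_1+o(1)=O(1).$$

Passing to $\bar M'$ adds at most $\mathbb E_{M_T}Z^k/T=o(1)$. ∎

### C.3 Identifying the Prior

The density of $\bar\alpha$ relative to $\pi$ is the smooth function

$$\rho_n(\theta)=\sum_B\bar\mu_T(B)\,\frac{P_\theta^{\otimes n}(B)}{P^\pi(B)}.$$

Compute $\mathbb E\Psi(B^t,\sigma_{t+1})$ by conditioning on $B^t$, and then by conditioning on $B^{t+1}$. This gives

$$\mathbb E\Psi^+(B^t)+X_t^+=\mathbb E\Psi^-(B^{t+1})+X_t^-,$$

where

$$X_t^+=\mathbb E\sum_\sigma(q-p)(\sigma\mid B^t)\,\Delta^+(B^t,\sigma),$$

$$X_t^-=\mathbb E\sum_\sigma(\tilde q_t-p)(\sigma\mid B^{t+1})\,\Delta^-(B^{t+1},\sigma).$$

Let $\bar X^\pm$ be the averages over $t<T$. Telescoping and using (8), we obtain

$$\int b^\top\nabla\rho_n\,d\pi=n^2(\bar X^+-\bar X^-)+O\Big(\frac{\|\phi\|_\infty+\|b\|_\infty}{\log n}\Big).\tag{11}$$

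Pinsker's inequality, Cauchy–Schwarz and Lemma 6 give

$$n^2|\bar X^+|\le C\,\mathbb E_{\bar M}\max_\sigma|n\Delta^+|,\qquad n^2|\bar X^-|\le C\Big(\mathbb E_{\bar M'}\max_\sigma|n\Delta^-|^2\Big)^{1/2}.\tag{12}$$

**Compactness.** Take $\phi=0$ and $b=\nabla\rho_n/|\nabla\rho_n|$, with $b=0$ where the gradient vanishes. Lemmas 5(a) and 6, together with (11) and (12), give

$$\int|\nabla\rho_n|\,d\pi=O(1).$$

Also $\int\rho_n\,d\pi=1$. By the Rellich–Kondrachov theorem, every subsequence has a further subsequence on which $\rho_n$ converges in $L^1(\pi)$ to a probability density $\rho$.

**The limiting equation.** Work along such a subsequence. Take an admissible $\phi$ and $b=F^{-1}\nabla\phi$. By $L^1$ convergence and Lemma 6, suitable sets $\{Z\le z_0,\ \theta\in K\}$ have $\bar M$-probability arbitrarily close to one for large $n$. The same holds for $\bar M'$, since $\|\bar M-\bar M'\|_1\le2/T$.

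Consequently, any function that tends to zero locally and is $O(Z^k)$ for some $k$ has expectation tending to zero under both laws. Lemma 5(b) and (12) give $n^2\bar X^-\to0$. Lemma 5(b) and (9) give

$$n^2\bar X^+\to\int G_W^\top b\;\rho\,d\pi.$$

Because $b$ is tangent to the boundary, the left side of (11) equals $-\int\rho_n\operatorname{div}(\pi b)\,d\theta$. Passing to the limit yields

$$\int\mathcal A_{G_W}\phi\;\rho\,d\pi=0.$$

Thus $\rho\pi$ satisfies (5), which proves existence. By uniqueness, the whole sequence $\bar\alpha=\rho_n\pi$ converges to $\pi_W$ in total variation. Lemma 6 then gives $\|\bar\mu_T-P^{\pi_W}\|_1\to0$. The sequence of starting priors was arbitrary, so (10) follows. ∎

## D Proofs of the Propositions

Suppose that $G_0=\nabla U$, and let $\pi'\propto\pi e^U$. Then

$$\pi'\mathcal A_{G_0}\phi=\operatorname{div}(\pi'F^{-1}\nabla\phi),$$

which integrates to zero for admissible $\phi$. Hence $\pi'$ is the measure determined by (5) for the force $G_0$.

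Now let $f$ be smooth with $|f|\le1$. By (E1) and (E2), there is an admissible $\phi$ with $\mathcal A_{G_0}\phi=f-\int f\,d\pi'$ and $\|\nabla\phi\|_\infty\le C$. Subtracting (5) gives, for every $W$,

$$\int f\,d\pi_W-\int f\,d\pi'=-\int(G_W-G_0)^\top F^{-1}\nabla\phi\;d\pi_W.\tag{13}$$

Taking the supremum over $f$,

$$\|\pi_W-\pi'\|_1\le C\|G_W-G_0\|_\infty.\tag{14}$$

*Proof of Proposition 1.* The first claim was just shown. For $m=1$, take $U_W(\theta)=\int_{\theta_0}^\theta G_W$. This is linear in $W$, which gives both product formulas.

For general $m$, take $G_0=0$. By (14), replacing $\pi_W$ with $\pi$ on the right side of (13) costs $O(\|W\|^2)$. The resulting expression is linear in $W$, so it cancels in the stated combination. ∎

*Proof of Proposition 2.* Put $G_0=\nabla\log(\pi'/\pi)=J\mathbf w$. Since $\nabla\bar{\mathbf e}_\theta$ is bounded, (2) gives $\|G_W-G_0\|_\infty\le C\eta$. Apply (14). ∎

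*Proof of Proposition 3.* We have $\mathbf c_\theta^\top W\mathbf e_v=(\mathbf c_{\theta_*}-\mathbf c_\theta)^\top\mathbf e_v$. Up to a term independent of $v$, this is $\log(P_{\theta_*}(v)/P_\theta(v))$. Since $\sum_v\nabla P_\theta(v)=0$,

$$G_W=\sum_v\nabla P_\theta(v)\log\frac{P_{\theta_*}(v)}{P_\theta(v)}=-\nabla\,\mathrm{KL}(P_\theta\|P_{\theta_*}).$$

Proposition 1 gives the formula. Concentration follows because the divergence vanishes only at $\theta_*$.

A blacklist has potential $U=\mathbf u^\top\bar{\mathbf e}_\theta$, which is affine when $P_\theta$ is. Take a small ball around an interior point. Translate it by its diameter in a direction along which $U$ does not decrease. The translate is disjoint from the ball and has at least $\min\pi/\max\pi$ times its mass. The mass of the ball is therefore bounded away from one, uniformly in $\mathbf u$. ∎

## E Validity of Assumptions

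Every corpus satisfying Assumption 1 has a Bayes-optimal softmax LM satisfying Assumption 2, with width independent of $n$, $m$ and $\ell$. Take $d=|\mathcal V|+1$ and

$$\mathbf e_v=(0,\mathbf 1_v),\qquad\mathbf c_n(B,x)=\big(1,\ \log p(\cdot\mid B,x)\big).$$

These context vectors are bounded, because every conditional token probability is at least $e^{-R}$. The proof of Lemma 4(a) uses only the term $j=n$ in the definition of $Z$. Hence the posterior concentrates at $\theta$ whenever the empirical distribution tends to $P_\theta$, which gives the required convergence.

The same argument verifies Assumption 2 for *every* Bayes-optimal LM with fixed embeddings whose differences span $\mathbb R^d$. In that case the context vector is a linear function of the log-probability ratios.

Finally, one may append to $\mathbf c_n$ the posterior mean of any smooth function of $\theta$, and append zeros to the embeddings. This leaves the LM's predictions unchanged and supplies an exact linear probe for that function. The probe hypothesis of Proposition 2 is therefore compatible with Bayes optimality.
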